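# Dismantling Discrimination – A Graphical Criterion for Narrowly Tailored Reform

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal explanation formula attributes a disparity to direct, indirect and spurious mechanisms, and suggests removing it by disabling them. We ask whether this can be done gradually, with every stage "narrowly tailored". We consider finite models with overlap and a binary outcome. A reform continuously mixes the groups' existing mechanisms, separately in prescribed strata, until all groups share the same ones. We define a partial order on the mechanisms by separation in the causal diagram and prove the following criterion for any number of groups. Every model on the diagram has a reform that never widens or reverses a pairwise disparity if and only if no three mechanisms are pairwise incomparable. When the criterion holds, the common mechanisms can be taken from a saddle point of a zero-sum game. When it fails, there is a model in which every mechanism that treats the groups differently favors the disadvantaged group, in every stratum and from both baselines. Every reform of that model must first make the disparity worse. For two groups and three mechanisms, the worst-case unavoidable widening is exactly $\sqrt3/12$.

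## Introduction

Zhang and Bareinboim (2018) decompose the disparity between two groups into counterfactual direct, indirect and spurious effects. They put the decomposition to two uses in policy. They evaluate the disabling of a mechanism by deleting its term. They also formalize *narrow tailoring*, the requirement that a remedy neither enlarge the disparity nor overcorrect it.

Reforms of schools, housing and hiring take time, and people are judged under the intermediate rules as well as the final ones. This raises a question that joins the two uses. *Can the discriminatory mechanisms be dismantled completely, with every stage narrowly tailored?* The end point is harmless, since groups that share all mechanisms have equal outcomes. The difficulty is in getting there.

Removing one distortion among several can do harm (Lipsey and Lancaster 1956). In the study of disparities, Jackson and VanderWeele (2018) and Yu and Elwert (2023) evaluate specified equalizing interventions. Plečko and Bareinboim (2024) compare orders of removing effects from a predictor, and Quintero et al. (2026) show that the choice of baseline can reverse the sign of a component. These works do not determine when a safe transition exists.

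The closest mathematical results concern influence diagrams. In a *soluble* diagram, the decisions can be ordered so that each one screens off its predecessors, and locally optimal policies are then globally optimal (Lauritzen and Nilsson 2001; see also Koller and Milch 2003). Solubility suffices for our problem but is not necessary. The exact boundary lies at two such sequences. For the finite models and mixture reforms defined below, our contributions are as follows.

- We give a necessary and sufficient graphical criterion for every model to admit a narrowly tailored reform. It can be checked in polynomial time, allows unobserved confounders, and is the same for any number of groups (Thm. 1).
- For two groups, when the criterion holds, we give a closed-form reform that reduces the disparity linearly. It yields an explanation formula whose effects are all evaluated in the groups' actual conditions (Thm. 2).
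- For two groups, we find the worst-case widening that cannot be avoided. It is $\sqrt3/12$, about 14.4 percentage points, with three mechanisms, and $1/2$ over all diagrams (Thm. 3).

## Preliminaries

The protected attribute $X$ takes $k\ge2$ values, called groups. The outcome $Y$ is binary, and $y$ denotes the adverse decision. The disparity between two groups is $TV_{x_0,x_1}=P(y|x_1)-P(y|x_0)$.

**Definition 1 (Diagram and model).** A *diagram* consists of:

- a directed acyclic graph $H$, not containing $X$, in which every node other than $Y$ has a directed path to $Y$;
- a set $\mathcal D$ of nodes, called *mechanisms*;
- a *targeting set* $O_D\subseteq pa(D)$ for each $D\in\mathcal D$.

A *model* gives each node $V$ a finite domain and a kernel $K_V^x(v|pa_V)$ for each group $x$. The kernel may depend on $x$ only if $V\in\mathcal D$. The distribution in group $x$ is the product of its kernels. We assume *overlap*: for $V\ne Y$, the support of $K_V^x(\cdot|pa_V)$ does not depend on $x$.

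The set $O_D$ lists the inputs of $D$ on which a reform may condition. Unobserved confounders are nodes that belong to no targeting set. If $X$ has causes, we merge them into one root node, whose distribution given $x$ is the spurious mechanism. A recorded cause can be attached as a child that copies part of this root.

The *standard model* of Zhang and Bareinboim has a confounder $Z$, a mediator $W$, and edges $Z\to W$, $Z\to Y$, $W\to Y$. Its spurious, indirect and direct mechanisms are $P(z|x)$, $P(w|x,z)$ and $P(y|x,z,w)$. We represent their *extended model* by adding an unobserved root $U$ that points to $Z$, $W$ and $Y$. Its mechanisms are $U$, $W$ and $Y$.

A *stratum* is a pair $s=(D,o)$, where $o$ is a value of $O_D$ with positive probability. A *regime* $\pi$ assigns to each stratum a probability vector $\pi_s$ over the groups, and uses there the kernel $\sum_x\pi_s(x)K_D^x$. We write $P_\pi$ for the resulting distribution. By overlap, each stratum has positive probability under every regime. Each group $x$ is itself a regime, which uses the unit vector $\delta_x$ in every stratum, and $P_x(y)=P(y|x)$.

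## Gradual Reforms

**Definition 2 (Reform).** A *reform* consists of a target regime $\pi^*$ and, for every group $x$ and stratum $s$, a continuous nondecreasing function $\tau_{x,s}$ on $[0,1]$ with $\tau_{x,s}(0)=0$ and $\tau_{x,s}(1)=1$. At time $t$, group $x$ is under the regime
$$\big(1-\tau_{x,s}(t)\big)\,\delta_x+\tau_{x,s}(t)\,\pi^*_s .$$
We write $TV_{x,x'}(t)$ for the disparities at time $t$.

The definition contains two restrictions, and the problem would be trivial without either. First, a reform only extends treatment that some group already receives. Otherwise one could phase in a coin toss in place of the decision. Second, each mechanism randomizes on its own. Otherwise one could move a growing random sample of individuals to the target regime in all institutions at once.

**Definition 3 (Narrow tailoring).** A reform is *narrowly tailored* if $TV_{x,x'}(t')$ lies between $0$ and $TV_{x,x'}(t)$, for all groups $x,x'$ and all $t\le t'$.

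To see what can go wrong, define
$$G(a,b,c)=\frac{a+b+c-3abc}{8}.\tag{1}$$
For signs $a,b,c$, the number $\frac12+G$ is $\frac12$ if they agree, and otherwise is $1$ or $0$ according to their majority. Take the standard model with $x_1=+1$ and $x_0=-1$. Let $Z$ and $W$ be independent signs with mean $0.9x$ in group $x$, and let $P(y|x,z,w)=\frac12+G(x,z,w)$. Then $TV_{x_0,x_1}=0.0925$. Table 1 shows the result of giving both groups a common version of one mechanism. Here the result does not depend on which mixture is chosen.

| Mechanism disabled | Its term | TV predicted by deleting the term | Actual TV |
|---|---|---|---|
| Direct | −0.3575 | 0.450 | 0.450 |
| Indirect | 0.8325 | −0.740 | 0.475 |
| Spurious | −0.3825 | 0.475 | 0.475 |

Table 1: Terms are from Eq. 9 of Zhang and Bareinboim (2018).

Each policy multiplies the disparity about fivefold. The indirect term misleads because it is evaluated with the confounders of $x_1$ and the decision rule of $x_0$, a combination that neither group experiences. The first steps of a reform depend on the following quantities instead.

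**Definition 4 (Stratum effect and trap).** Consider two groups. Let $x[D\leftarrow x']$ be the regime of group $x$ with the kernel of $D$ taken from $x'$. The *effect* of the stratum $(D,o)$ at baseline $x$ is
$$e_D^x(o)=P_{x[D\leftarrow x_1]}(y|o)-P_{x[D\leftarrow x_0]}(y|o).$$
A two-group model is a *trap* if $TV_{x_0,x_1}>0$ and yet $e_D^x(o)<0$ at both baselines, in every stratum where the two kernels differ.

In the standard model, $e_Z^{x_0}$ is the counterfactual spurious effect. The average of $e_Y^{x_0}$ over group $x_0$ is the counterfactual direct effect.

**Lemma 1.** *Every reform of a trap has $TV_{x_0,x_1}(t)>TV_{x_0,x_1}(0)$ for some $t$.*

## Dismantling Discrimination

### A Graphical Criterion

Give each mechanism $D$ a new parent $X_D$, its own copy of the protected attribute. Let $M$ be the moral graph of the result, obtained by joining any two nodes with a common child and dropping directions.

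**Definition 5 (Screening).** We say that $D'$ *screens* $D$, and write $D\prec D'$, if every path in $M$ from $X_D$ to $Y$ meets $O_{D'}$. An *unscreened triple* is a set of three mechanisms none of which screens another.

In words, once the stratum of $D'$ is known, the treatment received at $D$ carries no further information about the outcome.

**Lemma 2.** *The relation $\prec$ is a strict partial order. If $D\prec D'$, then $D$ is a proper ancestor of $D'$.*

**Theorem 1 (Reform Criterion).** *For every diagram and every $k\ge2$, the following are equivalent.*

1. *The diagram has no unscreened triple.*
2. *Every model with $k$ groups has a narrowly tailored reform.*
3. *No two-group model is a trap.*

*When they hold, the reform can be chosen so that $TV_{x,x'}(t)=\max(1-2t,0)\,TV_{x,x'}(0)$ for all pairs at once. When they fail, there is a trap with strictly positive kernels.*

The criterion is checked by one graph search per mechanism and a scan of the triples. The domains used in our traps may grow with the diagram.

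### Constructing the Reform

A *chain* is a set of mechanisms totally ordered by $\prec$. Along a chain, separate institutions can imitate a coordinated one. The next lemma adapts an argument of Derman and Strauch (1966) for Markov decision processes. Its second identity is a form of the performance difference lemma (Kakade and Langford 2002).

**Lemma 3.** *Let the regimes $\pi,\pi'$ agree outside a chain $A$. Let $\pi^t$ agree with them outside $A$, and use the weights $(1-\lambda_s(t))\pi_s+\lambda_s(t)\pi'_s$ in each stratum $s=(D,o)$ of $A$, where*
$$\lambda_s(t)=\frac{tP_{\pi'}(o)}{(1-t)P_\pi(o)+tP_{\pi'}(o)}.\tag{2}$$
*Then*
$$P_{\pi^t}(y)=(1-t)P_\pi(y)+tP_{\pi'}(y).\tag{3}$$
*Moreover, if $\pi[s]$ denotes $\pi$ with only $\pi_s$ replaced by $\pi'_s$, then*
$$P_{\pi'}(y)-P_\pi(y)=\sum_{s=(D,o),\,D\in A}\frac{P_{\pi'}(o)}{P_\pi(o)}\big(P_{\pi[s]}(y)-P_\pi(y)\big).\tag{4}$$

By Dilworth's theorem (1950), a finite partial order with no three pairwise incomparable elements splits into two chains, possibly empty. With two groups, each can therefore adopt one chain from the other.

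**Theorem 2 (Two Groups).** *Suppose $k=2$ and $\mathcal D$ is the disjoint union of chains $A$ and $B$. Let $h$ be the regime that takes $A$ from $x_0$ and $B$ from $x_1$. Moving each group to $h$ by Eq. 2 is a reform with $TV_{x_0,x_1}(t)=(1-t)\,TV_{x_0,x_1}(0)$. Furthermore,*
$$TV_{x_0,x_1}=\sum_{D\in A}\sum_oP_h(o)\,e_D^{x_1}(o)+\sum_{D\in B}\sum_oP_h(o)\,e_D^{x_0}(o).\tag{5}$$

Eq. 5 is an explanation formula with one term per mechanism. The hybrid regime enters only through positive weights, so a positive term always points to a stratum where reform helps immediately. If the diagram has an unscreened triple, Thm. 1 shows that no formula with nonnegative weights on the stratum effects holds in all models.

A third group would generally have to change both chains to reach $h$, so this construction does not extend. The proof of Thm. 1 instead sets the chains against each other, with $A$ minimizing $P(y)$ and $B$ maximizing it. The target is a saddle point of this game. A group whose rate is above the value of the game can lower it by advancing along $A$, and a group below can raise it by advancing along $B$. Every group can thus reach the value and stay there while the reform is completed.

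## Applications

### Task 1. Deciding What to Target

**Corollary 1.** *In the standard model, a narrowly tailored reform exists for every parametrization if and only if $Z\in O_W\cup O_Y$. In the extended model, some parametrization has none, even with $O_W=\{Z\}$ and $O_Y=\{Z,W\}$.*

The example of Table 1 is a trap for untargeted reforms. It can be reformed safely once the pace of change at either $W$ or $Y$ may depend on the confounder. Targeting the mediator alone gives no general guarantee.

### Task 2. Bounding the Unavoidable Harm

For two groups, define the *overshoot* of a reform as $\max_t|TV(t)|-|TV(0)|$. The *price* of a model is the infimum of the overshoots of its reforms.

**Theorem 3 (Price of Reform).** *Consider two-group models.*

1. *The supremum of the price over models with three mechanisms is $\sqrt3/12$. The same supremum is obtained within the standard model without targeting, and within the extended model with $O_W=\{Z\}$ and $O_Y=\{Z,W\}$.*
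2. *The supremum over all diagrams and models is $1/2$.*

The upper bounds use no targeting. The lower bounds use models whose initial disparity tends to zero. A system can therefore be arbitrarily close to demographic parity while every gradual route to equal treatment passes through a gap of more than 14 points.

## Conclusion

We characterized the diagrams in which discrimination can always be dismantled by a narrowly tailored mixture reform. Two chains of mechanisms can be balanced against each other, for any number of groups, whereas three mutually unscreened mechanisms can block every first step. The direct, indirect and spurious mechanisms are thus the smallest system in which the obstruction occurs. We assumed that every group-dependent mechanism may be reformed. The case in which some are exempt on grounds of business necessity remains open.

## Appendix I. Proofs

We use two elementary facts throughout. The probability of any event under $P_\pi$ is a polynomial in $\pi$ that is affine in each $\pi_s$ separately. Also, since $O_D\subseteq pa(D)$, changing the weights of $(D,o)$ affects neither the distribution of $O_D$ nor the probability of any configuration with $O_D\ne o$.

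*Proof of Lemma 1.* Only strata in which the kernels differ affect the disparity. In such a stratum $s=(D,o)$, let $u_s$ be the weight that group $x_1$ puts on $K_D^{x_0}$, and let $u'_s$ be the weight that group $x_0$ puts on $K_D^{x_1}$. At $(u,u')=0$,
$$\frac{\partial TV}{\partial u_s}=-P_{x_1}(o)\,e_D^{x_1}(o)>0,\qquad \frac{\partial TV}{\partial u'_s}=-P_{x_0}(o)\,e_D^{x_0}(o)>0 .$$
So $TV$ exceeds its initial value at every nonzero, nonnegative point near the origin. A reform moves continuously from the origin to a point with $u_s+u'_s=1$, and must pass through such a point. ∎

*Proof of Lemma 2.* If $D\prec D'$, then a directed path $X_D\to D\to\cdots\to Y$ meets $O_{D'}\subseteq pa(D')$. Hence $D$ is a proper ancestor of $D'$, and $\prec$ is irreflexive.

Let $D\prec D'\prec D''$, and suppose a path in $M$ from $X_D$ to $Y$ avoids $O_{D''}$. It meets $O_{D'}$, and every node of $O_{D'}$ is adjacent to $X_{D'}$. Then $X_{D'}$ is connected to $Y$ outside $O_{D''}$, a contradiction. ∎

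*Proof of Lemma 3.* Write the chain as $D_1\prec\dots\prec D_m$, with targeting sets $O_1,\dots,O_m$, and put $O_{m+1}=\{Y\}$. We first show that, among the kernels of the chain, the conditional distribution of $O_{j+1}$ given $O_j$ depends only on that of $D_j$.

Let $R$ be the set of nodes of $H$ in the component of $Y$ in $M-O_j$. Each family, meaning a node together with its parents, is a clique of $M$. It therefore lies in $R\cup O_j$ or misses $R$. So the distribution of $R$ given $O_j=o$ is proportional to the product of the kernels whose families meet $R$.

For $i<j$, the family of $D_i$ consists of neighbors of $X_{D_i}$, which is outside the component of $Y$. This family misses $R$. Next, $O_{j+1}\subseteq R\cup O_j$. This is clear for $j=m$. For $j<m$, it holds because $D_{j+1}\not\prec D_j$ puts $X_{D_{j+1}}$ in the component of $Y$. Thus the earlier kernels play no role. For $i>j$, Lemma 2 and acyclicity show that $D_i$ is neither in $O_j\cup O_{j+1}$ nor an ancestor of it. Thus the later kernels play no role either.

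We now show by induction that the distribution of $O_j$ under $\pi^t$ is $(1-t)P_\pi+tP_{\pi'}$. For $j=1$ the three distributions coincide, since no member of the chain is in $O_1$ or is an ancestor of it. Suppose the claim holds for $j$. For values $o$ of $O_j$ and $o'$ of $O_{j+1}$, with $\lambda=\lambda_{(D_j,o)}(t)$,
$$\begin{aligned}P_{\pi^t}(o,o')&=P_{\pi^t}(o)\big[(1-\lambda)P_\pi(o'|o)+\lambda P_{\pi'}(o'|o)\big]\\&=(1-t)P_\pi(o,o')+tP_{\pi'}(o,o').\end{aligned}$$
Summing over $o$ completes the induction, and $j=m+1$ gives Eq. 3. Differentiating at $t=0$, where $\lambda_s'(0)=P_{\pi'}(o)/P_\pi(o)$, gives Eq. 4. ∎

*Proof of Theorem 1.*

**(1) ⇒ (2).** Split $\mathcal D$ into chains $A$ and $B$.

*Step 1: the target.* Consider the finite game whose players are the strata and whose pure strategies are the groups. Strata of $A$ receive $-P_\pi(y)$, and strata of $B$ receive $P_\pi(y)$. By separate affinity, mixed profiles are exactly regimes, with the same payoffs. Every finite game has a mixed equilibrium (Nash 1951). Let $\pi^*$ be one, and put $v=P_{\pi^*}(y)$.

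No change in a single stratum of $A$ lowers $P(y)$. By Eq. 4, no joint change of $A$ does so. The same argument applies to $B$ with the opposite sign. Hence
$$P_\pi(y)\ge v\ \text{ if }\pi=\pi^*\text{ on }B,\qquad P_\pi(y)\le v\ \text{ if }\pi=\pi^*\text{ on }A.$$

Fix a group $x$. Write $\tau=(\tau_A,\tau_B)$ for its vector of progress toward $\pi^*$, as in Def. 2, and $f(\tau)$ for its probability of $y$ minus $v$. Then
$$f(\mathbf 1,\tau_B)\le0\le f(\tau_A,\mathbf 1),\qquad f(\mathbf 1,\mathbf 1)=0.\tag{6}$$
The functions in Eq. 2 increase continuously from $0$ to $1$. So Lemma 3 gives, from any $\tau$, a continuous nondecreasing path to $(\mathbf 1,\tau_B)$ along which $f$ is affine in time. Call this the $A$-path, and define the $B$-path likewise.

*Step 2: reaching $v$.* Start at $\tau=0$. If $f(0)>0$, follow the $A$-path, and if $f(0)<0$, follow the $B$-path. Stop when $f=0$, which happens by Eq. 6. If $f(0)=0$, stay in place. After rescaling time, $f=(1-2t)f(0)$ for $t\in[0,\frac12]$. Let $\tau^0$ be the point reached.

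*Step 3: staying at $v$.* Fix $\delta>0$. From $\tau^0$, follow the $A$-path until $f=-\delta$, then the $B$-path until $f=\delta$, and continue alternating. By Eq. 6 and affinity, $|f|\le\delta$ throughout. If a path reaches its end, follow the other path to $(\mathbf 1,\mathbf 1)$. On this last leg $f$ moves affinely to $0$.

The procedure terminates. Indeed, $f$ is Lipschitz, so each passage between $-\delta$ and $\delta$ raises the bounded quantity $\sum_s\tau_s$ by at least a fixed positive amount.

We have obtained a nondecreasing path from $\tau^0$ to $(\mathbf 1,\mathbf 1)$ on which $|f|\le\delta$. Parametrize it by $\sum_s\tau_s$. Each coordinate is then 1-Lipschitz, on an interval that does not depend on $\delta$. By the Arzelà–Ascoli theorem, these paths converge uniformly along some sequence $\delta\to0$. The limit is a continuous nondecreasing path from $\tau^0$ to $(\mathbf 1,\mathbf 1)$ on which $f=0$. Traverse it during $[\frac12,1]$.

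Doing this for every group gives a reform in which group $x$ has rate $v+\max(1-2t,0)(P_x(y)-v)$. This is the stated schedule, and it is narrowly tailored.

**(2) ⇒ (3).** Given a trap, add $k-2$ groups with the kernels of $x_0$. Any reform of the enlarged model induces a reform of the trap. By Lemma 1, it is not narrowly tailored.

**(3) ⇒ (1).** Let $D_1,D_2,D_3$ be an unscreened triple, with targeting sets $O_1,O_2,O_3$. We build a trap in which each $D_i$ sends a sign to $Y$ that none of the three targeting sets can read. The construction combines parity along active paths, familiar from graphical models, with the secret sharing used in secure message transmission (Dolev et al. 1993). Each node other than $Y$ will be a list of sign-valued registers. A node with no registers is constant.

*Step 1: a channel from $D_i$ hidden from $O_j$.* Let $i\ne j$. Since $D_i\not\prec D_j$, some path in $M$ from $X_{D_i}$ to $Y$ avoids $O_j$. Take a shortest one. It contains no other copy of $X$, because the neighbors of each copy form a clique. Replace each edge added by moralization with a detour $\cdot\to C\leftarrow\cdot$ through a common child, and stop at the first visit to $Y$. The result is a walk that begins $X_{D_i}\to D_i$ and ends with an arrow into $Y$. Every inner visit that is not a collider lies outside $O_j$.

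Let $\sigma$ be a sign generated within the kernel of $D_i$, and treat it as the register of the initial visit. Give every inner visit its own register, stored at the visited node:

- at a fork, a fresh fair sign;
- at a visit with one incoming arrow, a copy of the register at the tail of that arrow;
- at a collider, the product of the two neighboring registers.

Also copy each collider register to $Y$, using new registers along a directed path. All dependencies follow edges of $H$.

If the forks draw $r_1,\dots,r_n$ in order, the collider registers are $\sigma r_1,\ r_1r_2,\ \dots,\ r_{n-1}r_n$. The last edge of the walk delivers $r_n$, or $\sigma$ itself when $n=0$. So $Y$ recovers $\sigma$ by multiplication. The collider registers are jointly uniform for either value of $\sigma$. Nodes of $O_j$ hold only these registers and their copies, so their view of the channel is independent of $\sigma$. If $D_i=Y$, no registers are needed.

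*Step 2: the model.* Fix $\rho\in(1/\sqrt3,1)$. Mechanism $D_i$ draws a sign $S_i$ with mean $\rho$ in group $x_1$ and $-\rho$ in group $x_0$. For $\{i,j,l\}=\{1,2,3\}$, it chooses uniformly a pair of signs with $\sigma_{ij}\sigma_{il}=S_i$. It sends $\sigma_{ij}$ through a channel hidden from $O_j$, and $\sigma_{il}$ through one hidden from $O_l$. All other draws are independent, and each channel has its own registers. The node $Y$ recovers the three signs and takes the value $y$ with probability $\frac12+G(S_1,S_2,S_3)$. Only the three chosen kernels depend on the group, and overlap holds because $\rho<1$.

We claim that $O_j$ is independent of $(S_1,S_2,S_3)$, whichever group supplies each kernel. For $i\ne j$, its view of channel $(i,l)$ is a function of $\sigma_{il}$ and that channel's fresh signs, which together are independent of $S_i$. Its view of channel $(i,j)$ is independent of all these variables and $S_i$ jointly. Its view of the channels of $D_j$ is independent of $S_j$, since $O_j\subseteq pa(D_j)$. The three senders use independent randomness, and the claim follows.

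As $G$ is multilinear and odd, for every $j$, every $o$ and both baselines,
$$e_{D_j}^x(o)=\frac{\rho(1-3\rho^2)}4<0,\qquad TV_{x_0,x_1}=2G(\rho,\rho,\rho)=\frac{3(\rho-\rho^3)}4>0 .$$
The model is a trap.

*Step 3: positivity.* At values of $O_j$ with probability zero, redefine the kernel of $D_j$ to be the same for both groups. Then mix every kernel with the uniform distribution, using one small weight. The kernels agree across groups in all new strata. In the old strata, the strict inequalities persist by continuity. ∎

*Proof of Theorem 2.* The regime $x_1$ differs from $h$ only on $A$, and $x_0$ differs from $h$ only on $B$. In strata where a group already agrees with $h$, take $\tau_{x,s}(t)=t$. By Eq. 3, group $x$ has rate $(1-t)P_x(y)+tP_h(y)$, which gives the first claim. By Eq. 4,
$$P_h(y)-P_{x_1}(y)=-\sum_{D\in A}\sum_oP_h(o)e_D^{x_1}(o),\qquad P_h(y)-P_{x_0}(y)=\sum_{D\in B}\sum_oP_h(o)e_D^{x_0}(o).$$
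Subtracting gives Eq. 5. ∎

*Proof of Corollary 1.* In the standard model, $Z\prec W$ iff $Z\in O_W$, and $Z\prec Y$ iff $Z\in O_Y$. Also $W\prec Y$ iff $O_Y=\{Z,W\}$. Lemma 2 excludes other relations. So some pair is comparable iff $Z\in O_W\cup O_Y$.

In the extended model, the paths $X_U-U-Y$, $X_W-U-Y$ and $X_Y-Y$ avoid every targeting set. The three mechanisms are therefore an unscreened triple. Thm. 1 gives both statements. ∎

*Proof of Theorem 3.* Put $c=\sqrt3/12$. For the upper bounds, let $\varphi(u)$ be the probability of $y$ when every stratum gives weight $u$ to $x_1$. Write $v_0=\varphi(0)$ and $v_1=\varphi(1)$, and assume without loss of generality that $T=v_1-v_0\ge0$. Let group $x_0$ use a weight $q$ that rises continuously from $0$, and let group $x_1$ use a weight $p$ that falls continuously from $1$, until they meet. This is a reform, with disparity $\varphi(p)-\varphi(q)$.

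**Part 1, upper bound.** With three mechanisms,
$$\varphi(u)=v_0(1-u)^3+3a\,u(1-u)^2+3b\,u^2(1-u)+v_1u^3,$$
where $a,b\in[0,1]$ are averages of probabilities. Hence $\varphi(u)=v_0+Tu+r(u)$, where
$$r(u)=3u(1-u)(\alpha+\kappa u),\qquad \alpha=a-v_0-\tfrac T3,\qquad \kappa=b-a-\tfrac T3 .$$
The disparity is $(p-q)T+r(p)-r(q)$.

Suppose $r$ vanishes at both ends of a subinterval of $[0,1]$ and nowhere inside it. Then $|r|$ is strictly log-concave inside, so it rises strictly to one peak and then falls strictly. The two weights can move from the ends to the peak while keeping $r(p)=r(q)$, as in the mountain-climbing problem (Whittaker 1966). During this motion the disparity lies in $[0,T]$. This settles the case in which $r$ has no zero in $(0,1)$. The case $r\equiv0$ is immediate.

Otherwise $r(u)=3\kappa u(1-u)(u-u_0)$ with $\kappa\neq0$ and $u_0\in(0,1)$. First move whichever weight is nearer to $u_0$ as far as $u_0$, holding the other fixed. Meanwhile $r(p)-r(q)$ is zero or has the sign of $\kappa$, and its size is at most
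$$3|\kappa|\max_{0\le u\le1/2}u(1-u)\big(\tfrac12-u\big)=c|\kappa| .$$
If $\kappa>0$, then $\kappa\le1$ and the disparity lies in $[0,T+c]$. If $\kappa<0$, then $|\kappa|\le1+T/3$ and the disparity lies in $[-c-cT/3,\,T]$. In both cases its absolute value is at most $T+c$. Finish by climbing the remaining interval as above.

**Part 1, lower bound.** Let $S_1,S_2,S_3$ be independent signs with mean $\rho$ in group $x_1$ and $-\rho$ in group $x_0$, where $1/\sqrt3<\rho<1$. They are drawn by the spurious, indirect and direct mechanisms respectively, and $y$ has probability $\frac12+G(S_1,S_2,S_3)$.

In the untargeted standard model, set $Z=S_1$ and $W=S_2$. In the extended model, set $U=(S_1,N)$ with $N$ an independent fair sign, let $Z$ be constant, and set $W=NS_2$. There the only nontrivial targeting is that of $Y$ on $W$, and under every regime $W$ is fair and independent of $(S_1,S_2)$. In both models, therefore, a regime has rate $\frac12+G(m)$, where $m$ is the vector of means of the three signs.

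Let $\Omega=\{m\in(0,1]^3:m_1m_2m_3>3^{-3/2}\}$. For $m$ in its closure, with geometric mean $g$, the AM–GM inequality gives
$$G(m)\ge\tfrac38(g-g^3)\ge0 .$$
The middle expression equals $c$ when $g=1/\sqrt3$.

Let $m^0(t)$ and $m^1(t)$ be the vectors of the two groups during a reform. Initially both $m^1$ and $-m^0$ lie in $\Omega$. At the end $m^1=m^0$, so they cannot both lie there. At the first exit time both are in the closure, and one has $g=1/\sqrt3$. At that time $TV=G(m^1)+G(-m^0)\ge c$. The initial disparity $\frac34(\rho-\rho^3)$ tends to $0$ as $\rho\to1$, which proves the bound.

**Part 2, upper bound.** If $\varphi$ never equals $\frac12$, any two of its values differ by less than $\frac12$. Otherwise, lower $p$ until $\varphi(p)$ first equals $\frac12$. This changes the disparity by at most $\frac12$. Then raise $q$ to $p$, during which $|TV|\le\frac12$.

**Part 2, lower bound.** Take an odd number $n\ge5$ of independent sign-valued mechanisms, each a root and a parent of $Y$. Each disagrees with its group's sign with probability $\varepsilon<n^{-1/2}$. Let $y$ have probability $\frac12$ if the signs are unanimous, and otherwise $1$ or $0$ according to their majority. The initial disparity tends to $0$ with $\varepsilon$.

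During a reform, let $L_x$ be the expected number of signs that disagree with group $x$. At the end $L_{x_0}+L_{x_1}=n$, so there is a first time at which the larger of the two equals $\sqrt n$. By symmetry, suppose it is $L_{x_1}$. By Markov's inequality, in each group the majority disagrees with probability at most $2/\sqrt n$. By independence, all signs agree with group $x_1$ with probability at most $e^{-\sqrt n}$. Therefore
$$TV\ge\Big(1-e^{-\sqrt n}-\frac2{\sqrt n}\Big)-\Big(\frac12+\frac1{\sqrt n}\Big).$$
Letting $\varepsilon\to0$ and then $n\to\infty$ shows that the supremum is $\frac12$. ∎
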